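# Exact exponents for the Fisher information of a scale parameter in Gaussian time series with irregular long-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fisher information for $\sigma^2$ in the model $Z_{i,n}=\sigma n^{-\beta}X_i+Y_i$, where $Y$ is Gaussian white noise, possibly differenced, and $X$ is an independent stationary Gaussian process with known autocovariance $\gamma_k\sim k^{2H-2}$. For $3/4\le H<1$, the closed-form expression of Sabel and Schmidt-Hieber in the regime $\Diamond<4$ was proved under the condition $|\gamma_{k+1}-\gamma_k|\le C\gamma_k/k$. We show that $C$ cannot be replaced by any sequence tending to infinity. For $H>3/4$, increments of order $\gamma_kk^{-\rho}$ with $0\le\rho\le1$, and $\beta$ in an explicit range, we determine the smallest and the largest possible growth of the information up to logarithmic factors. For noisy partial sums, fractional Brownian motion gives the exponent $1/(2H+1)$. Without an increment condition, the smallest exponent is $8(1-H)/5$ along subsequences, and $(2-2H)/(2-H)$ if the loss is to hold for all sample sizes.

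## 1. Introduction

Consider the observations
$$Z_{i,n}=\sigma n^{-\beta}X_i+Y_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $X$ and $Y$ are independent centered Gaussian processes with known laws and $\beta>0$ is known. The noise $Y$ is the $K$th difference of a white noise with variance $\tau^2$. The signal $X$ is stationary with autocovariance $\gamma_k\sim k^{-2\alpha-1}$, $-1/2<\alpha<0$. We write $I_n$ for the Fisher information for $\sigma^2$.

Put $\Diamond=1/(K-\alpha)$. For $\beta<K-\alpha$ and $\Diamond<4$, Sabel and Schmidt-Hieber [8, Theorems 2 and 3] proved that
$$I_n\sim C(\Diamond,\alpha)\,\sigma^{\Diamond-4}\tau^{-\Diamond}\,n^{1-\Diamond\beta},\tag{1.2}$$
with an explicit positive constant. The signal enters this formula only through the tail of $\gamma$, but the proof needs more. For $\alpha>-1/4$, it assumes that $\gamma$ is general monotone, a class containing all positive decreasing sequences. For $\alpha\le-1/4$, where $\gamma$ is not square summable, it assumes
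$$|\gamma_{k+1}-\gamma_k|\le C|\gamma_k|/k.\tag{1.3}$$
The authors describe this condition as restrictive. We ask how far it can be relaxed, and what replaces (1.2) when it fails.

The first answer is that the bound in (1.3) is optimal: (1.2) can fail if $C$ is allowed to grow, however slowly. Our main contribution is the second answer. For $\alpha<-1/4$, every bound $O(\gamma_kk^{-\rho})$ on the increments, and $\beta$ in an explicit range, we prove lower and upper bounds on $I_n$ and construct processes that attain them up to logarithms.

The leading example is
$$V_{i,n}=\sigma n^{-H}(X_1+\dots+X_i)+\tau\varepsilon_i,\qquad \gamma_k\sim k^{2H-2},\quad 3/4<H<1,\tag{1.4}$$
with i.i.d. standard normal $\varepsilon_i$. Every such signal has the same fractional Brownian scaling limit, and for fractional Brownian motion itself $I_n\asymp n^{1/(2H+1)}$. Over all signals in (1.4), we obtain
$$\min_\gamma\liminf_{n\to\infty}\frac{\log I_n}{\log n}=\frac{8(1-H)}5,\qquad \min_\gamma\limsup_{n\to\infty}\frac{\log I_n}{\log n}=\frac{2-2H}{2-H}.\tag{1.5}$$
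Both exponents tend to zero as $H\to1$, while $1/(2H+1)$ tends to $1/3$. They differ because a fixed process cannot be least favorable at all sample sizes.

Optimal rates for noisy fractional Brownian motion go back to Gloter and Hoffmann [3]. Later work by Szymanski [10], Szymanski and Takabatake [11] and Chong and Mies [1] treats several unknown parameters and more general noise. It concerns explicit spectral densities or, in [1], densities whose values and derivatives obey power-law bounds. That the tail of $\gamma$ does not control the spectrum is known: Gubner [4] gave a power-law autocovariance with singular spectral measure, and Vidril [12] reviews related examples. To our knowledge, the effect on the Fisher information has not been quantified before.

Our examples use ideas from the theory of thin sets with small Fourier coefficients, due to Salem [9] and Ivašev-Musatov [5]. The random Cantor construction is of the type used by Łaba and Pramanik [7]. The lower bounds on $I_n$ start from pre-averaging (cf. [3, 6]).

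Section 2 states the results and Section 3 evaluates the exponents in two models. The proofs of the theorems are in the Appendix.

*Notation.* We write $u_n\lesssim v_n$ if $u_n\le Cv_n$ for large $n$. The constant may depend on the model, including $\gamma$. The Frobenius and spectral norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The $n\times n$ matrix $\Delta$ is given by $(\Delta v)_i=v_i-v_{i-1}$ with $v_0=0$. Throughout, $D:=2\alpha+1$.

## 2. Main results

**Assumption 1.** For an integer $K\ge0$ and $\tau>0$, the covariance matrix of $(Y_1,\dots,Y_n)$ is $\tau^2(\Delta\Delta^t)^K$ or $\tau^2(\Delta^t\Delta)^K$. The process $X$ is stationary with $\gamma_k\sim k^{-D}$ and $-1/2<\alpha<0$. Moreover, $0<\beta<K-\alpha$ and $\Diamond<4$.

Each example constructed below is one fixed process, not depending on $n$. Its spectral density is positive and smooth on $(0,\pi]$ and has an integrable logarithm. In particular, it is a causal linear process.

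### 2.1. Optimality of the increment condition

**Theorem 1.** *Work under Assumption 1.*

(i) *If $\alpha>-1/4$, then (1.2) holds without any further condition on $\gamma$.*

(ii) *If $\alpha\le-1/4$ and $\omega_k\to\infty$, there is an autocovariance $\gamma_k\sim k^{-D}$ such that*
$$|\gamma_{k+1}-\gamma_k|\le\omega_k\gamma_k/k\ \text{ for all large }k,\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{I_n}{n^{1-\Diamond\beta}}=0.$$

Thus the case distinction at $\alpha=-1/4$ in [8] belongs to the problem and not only to the proof.

### 2.2. The range of the Fisher information

**Assumption 2.** We have $\alpha<-1/4$, $\rho\in[0,1]$ and $\beta>(1/2-D-\rho)_+$.

The last condition is automatic if $\rho\ge1/2$ or $\beta\ge1/2$. Let $\mathcal C_\rho$ be the class of autocovariances with
$$\gamma_k\sim k^{-D}\qquad\text{and}\qquad\gamma_{k+1}-\gamma_k=O(k^{-D-\rho}).$$
The increment condition is void for $\rho=0$. For $\rho=1$, it is (1.3) for large $k$. For $x\in[0,1]$, define
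$$\eta(x)=\max_{0\le y\le1}\big[(1-2D)y-2(\rho y-x)_+\big],\qquad\theta(x)=1-2Dx-\eta(x).$$
Let $x_1$ and $x_2$ solve
$$(4K+1)x_1+\eta(x_1)=4\beta,\qquad(2K+D)x_2+\eta(x_2)=2\beta,\tag{2.1}$$
and put $a=\theta(x_1)$ and $b=\theta(x_2)$. By (2.1),
$$a=1-4\beta+(4K+1-2D)x_1,\qquad b=1-2\beta+(2K-D)x_2.\tag{2.2}$$

**Lemma 1.** *Under Assumptions 1 and 2, the solutions $x_1,x_2\in(0,1)$ exist and are unique, and $a,b>0$. If $\rho=1$, then $a=b=1-\Diamond\beta$. If $\rho<1$, then*
$$a<b<1-\Diamond\beta\quad(K\ge1),\qquad a<1-\Diamond\beta<b\quad(K=0).$$

*Proof.* The left sides in (2.1) are continuous and strictly increasing. At $0$, both equal $(1-2D-2\rho)_+<2\beta$. At $1$, they equal $4/\Diamond>4\beta$ and $2/\Diamond>2\beta$. Also, $\theta(x)\ge2D(1-x)$, which gives $a,b>0$.

With $\zeta(x)=\eta(x)-(1-2D)x$, the equations read $4x/\Diamond+\zeta(x)=4\beta$ and $2x/\Diamond+\zeta(x)=2\beta$. If $\rho=1$, then $\zeta=0$ and $x_1=x_2=\Diamond\beta$. If $\rho<1$, then $\zeta>0$ on $(0,1)$, and hence $x_2<x_1<\Diamond\beta$. The claims follow because $\theta$ is strictly decreasing and both expressions in (2.2) equal $1-\Diamond\beta$ at $x=\Diamond\beta$. ∎

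The next three theorems are stated under Assumptions 1 and 2.

**Theorem 2.**

(i) *Every $\gamma\in\mathcal C_\rho$ satisfies $I_n\gtrsim n^a/\log n$.*

(ii) *Some $\gamma\in\mathcal C_\rho$ satisfies $I_n\lesssim n^a\log^7n$ along a subsequence.*

**Theorem 3.** *Let $K\ge1$.*

(i) *Every $\gamma\in\mathcal C_\rho$ satisfies $I_n\lesssim n^{1-\Diamond\beta}$.*

(ii) *Every $\gamma\in\mathcal C_\rho$ satisfies $I_n\gtrsim n^b/\log n$ along a subsequence.*

(iii) *Some $\gamma\in\mathcal C_\rho$ satisfies $I_n\lesssim n^b\log^7n$ for all large $n$.*

By (1.2), fractional Gaussian noise attains the bound in (i). So for differenced noise, irregularity cannot raise the order of the information. For white noise it can.

**Theorem 4.** *Let $K=0$.*

(i) *Every $\gamma\in\mathcal C_\rho$ satisfies $I_n\lesssim n^b\log n$.*

(ii) *Some $\gamma\in\mathcal C_\rho$ satisfies $I_n\gtrsim n^b/\log^6n$ for all large $n$.*

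We add three comments. First, these are also statements about estimation. For fixed $\gamma\in\mathcal C_\rho$, the order of $I_n$ is uniform over $\sigma$ in a nondegenerate compact interval of $(0,\infty)$. The minimax squared error over this interval is therefore of order $1/I_n$. The lower bound is the van Trees inequality [2], and the upper bound is [8, Theorem 1], which provides an efficient estimator whenever $I_n\to\infty$.

Second, the equations (2.1) have a simple heuristic meaning. Frequencies of order $n^{-x}$ carry spectral mass $n^{-Dx}$. Within $\mathcal C_\rho$, this mass can be squeezed into about $n^{\theta(x)}$ intervals of length $1/n$, but not into fewer. Each interval contributes a bounded amount of information, up to a logarithm. The first equation balances $n^{\theta(x)}$ against the information in the higher frequencies, which are left spread out. For a fixed process, however, a squeezed band must eventually sink below the noise as $n$ grows, and it is most informative while doing so. The second equation locates this crossing.

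Third, we do not determine the logarithmic factors, and Theorems 2–4 leave out $\alpha=-1/4$ and $\beta\le(1/2-D-\rho)_+$. Theorem 1(ii) concerns pointwise bounds on the increments. It does not exclude sufficient conditions of another form.

## 3. Examples

*Noisy partial sums.* Differencing (1.4) gives (1.1) with $K=1$, $\beta=H$ and $D=2-2H$. Both assumptions hold for every $\rho\in[0,1]$. We have $\eta(x)=4H-3$ for $x\ge\rho$, and $\eta(x)=(4H-3)x/\rho$ for $x\le\rho$ if $\rho\ge1/2$. With $\rho_1=\max\{\rho,3/5\}$ and $\rho_2=\max\{\rho,(3-2H)/(4-2H)\}$, this gives
$$a=1-4H+\frac{4H(4H+1)\rho_1}{5\rho_1+4H-3},\qquad b=1-2H+\frac{4H^2\rho_2}{(4-2H)\rho_2+4H-3}.$$
Taking $\rho=0$ proves (1.5). An increment condition with $\rho\le3/5$ does not improve the worst exponent at all. For $H=0.9$ and $\rho=0$, we find $a=4/25$ and $b=2/11$, compared with $5/14$ for fractional Brownian motion.

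*Large white noise.* Suppose that we observe $\sigma X_i+\tau n^\beta\varepsilon_i$, where $\gamma_k\sim k^{2H-2}$, $3/4<H<1$ and $2H-3/2<\beta<H-1/2$. Take $\rho=0$ and put $c=4H-2-4\beta$. Formula (1.2) gives the exponent $c/(4H-2)$. By Theorems 2 and 4, the smallest and largest possible exponents are $(4-4H)c$ and $c$.

## Appendix: Proofs

### A.1. Notation and remarks

Let $T$ and $N$ be the covariance matrices of $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$. We normalize the spectral measure on $[0,\pi]$ by $\gamma_k=\int\cos(k\lambda)\,\mu(d\lambda)$. For the Toeplitz matrix of a measure $\mu$ or a density $f$,
$$v^tT(\mu)v=\int|\hat v|^2d\mu,\qquad \hat v(\lambda)=\sum_kv_ke^{ik\lambda},\qquad\|T(f)\|_2^2\le\pi n\int f^2.$$
The eigenvalues of $N$ are $\tau^2\big(2\sin\frac{\pi(2i-1)}{4n+2}\big)^{2K}\gtrsim(i/n)^{2K}$. Call $v$ *interior* if its first and last $K$ entries vanish. For such $v$,
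$$v^tNv=\tau^2\|\Delta^Kv\|^2,\qquad\widehat{\Delta^Kv}=(1-e^{i\lambda})^K\hat v.\tag{A.1}$$

For positive semidefinite $A$, put $\Phi(A)=\operatorname{tr}[A^2(\mathrm{id}+A)^{-2}]$. The Gaussian information formula [8, (2.1)] reads
$$2\sigma^4I_n=\Phi(\sigma^2n^{-2\beta}N^{-1/2}TN^{-1/2}).$$

**Lemma A.1.** *Let $A$ and $B$ be positive semidefinite.*

(i) *$\Phi$ is monotone, $\Phi(A)\le\min(\operatorname{tr}A,\|A\|_2^2)$, and $\Phi(cA)\le\max(1,c^2)\Phi(A)$ for $c>0$.*

(ii) *$|\Phi(A)^{1/2}-\Phi(B)^{1/2}|\le\|A-B\|_2$.*

(iii) *If $V^tNV=\mathrm{id}_p$, then $0\le2\sigma^4I_n-\Phi(\sigma^2n^{-2\beta}V^tTV)\le n-p$.*

(iv) *If $d$ eigenvalues of $A$ have sum $S$, then $\Phi(A)\ge S^2/(2d+2\|A\|_2^2)$.*

*Proof.* The function $u^2/(1+u)^2$ is increasing and bounded by $\min(1,u,u^2)$. This gives (i) and, by eigenvalue interlacing, (iii). Part (ii), which is in the spirit of the trace approximation in [8], follows from
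$$A(\mathrm{id}+A)^{-1}-B(\mathrm{id}+B)^{-1}=(\mathrm{id}+A)^{-1}(A-B)(\mathrm{id}+B)^{-1}.$$
Part (iv) is the Cauchy–Schwarz inequality. ∎

By (i), we may take $\sigma=\tau=1$ everywhere except in the proof of Theorem 1(i).

When $D<1/2$, we use
$$w_m(s)=s^{-D}\min(1,ms^{-\rho}),\qquad E(m,n)=\max_{1\le s\le n}s\,w_m(s)^2.$$
The function $w_m$ decreases and $s^2w_m(s)$ increases. The function $E$ is nondecreasing in both arguments, and for $1\le m\le n$,
$$E(n^x,n)=n^{\eta(x)},\qquad E(2m,n)\le4E(m,n),\qquad m^{1-2D}\le E(m,n)\le n^{1-2D}.\tag{A.2}$$

### A.2. Two bounds for the information

**Lemma A.2.** *Let $\mu=\mu_1+\mu_2$ with nonnegative measures, where $\mu_1$ is carried by $J$ intervals of total length $\delta$. There is a subspace $W\subset\mathbb R^n$ of codimension $d\lesssim n\delta+(J+1)\log n$ on which $v^tT(\mu_1)v\lesssim n^{-1}v^tNv$. Moreover,*
$$I_n\lesssim n\delta+(J+1)\log n+n^{1-2\beta}\int\lambda^{-2K}d\mu_2.$$
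*If $\mu_2$ has a density $h$, the last term can be replaced by $n^{1-4\beta}\int\lambda^{-4K}h^2\,d\lambda$.*

*Proof.* To an interval of length $\ell$, assign $L=\lceil en\ell+(K+1)\log_2n\rceil$. Let $W$ consist of the interior $v$ for which $\hat v$ vanishes to the assigned order at the midpoint of each interval. Its codimension is at most $2K+2\sum L$. On each interval, Taylor's formula gives
$$|\hat v|\le\sqrt n\,\|v\|\frac{(n\ell/2)^L}{L!}\le\sqrt n\,\|v\|\,2^{-L}\le n^{-K-1/2}\|v\|.$$
Since $\|v\|^2\lesssim n^{2K}v^tNv$, the first claim follows.

Let the columns of $V$ be a basis of $W$ with $V^tNV=\mathrm{id}$. Then $\|V^tT(\mu_1)V\|_2\lesssim1$, and Lemma A.1 yields
$$I_n\lesssim d+1+\Phi(n^{-2\beta}V^tT(\mu_2)V).$$
By (A.1), $U=\Delta^KV$ has orthonormal columns and
$$V^tT(\mu_2)V=U^t\,T\big((2\sin\tfrac\lambda2)^{-2K}\mu_2\big)\,U.$$
Bound $\Phi$ by the trace or by the squared Frobenius norm. ∎

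**Lemma A.3.** *Let $D<1/2$ and $\gamma\in\mathcal C_\rho$. For each sufficiently large integer $m$, there is a stationary sequence whose $p\times p$ correlation matrices $R_p$ have the following property. For all $n\ge m$, with $p=\lfloor n/m\rfloor$ and $s=n^{-2\beta}m^{2K+1-D}$,*
$$I_n\gtrsim\Phi(sR_p),\qquad\|R_p\|_2^2\lesssim p\,m^{2D-1}E(m,n)\log n.$$
*The constants do not depend on $m$ or $n$.*

*Proof.* Fix a smooth $G\ne0$, supported in $[1/4,3/4]$, with $G(1-u)=-G(u)$. Then $\sum_iG(i/m)=0$. Consider the stationary sequence $\sum_iG(i/m-l)X_i$, $l\ge0$. Its variance satisfies
$$\xi_m\sim m^{2-D}\iint G(u)G(u')|u-u'|^{-D}\,du\,du'.$$
The integral is positive because $|u|^{-D}$ has a positive Fourier transform.

Let $V$ have the columns $(G(i/m-l))_{i\le n}$, $0\le l<p$. For large $m$, they are interior and their $K$th differences have disjoint supports. Hence $V^tNV=\kappa_m\mathrm{id}_p$ with $\kappa_m\lesssim m^{1-2K}$, and $V^tTV=\xi_mR_p$. Lemma A.1 gives the first claim.

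The covariance at lag $l\ge1$ equals
$$\sum_{i,i'}G(i/m)G(i'/m)(\gamma_{lm+i-i'}-\gamma_{lm}).$$
Here $|i-i'|\le m/2$, so the sum is $O(m^2w_m(lm))$. For $l<p$, the squared correlation is therefore $O(m^{2D-1}E(m,n)/l)$. Sum over $l$, and use (A.2) for the diagonal. ∎

### A.3. Construction of the examples

A *profile* is a smooth $2\pi$-periodic function $P\ge0$ with mean one. Its Fourier coefficients are denoted by $\hat P(l)$, and its support is taken within one period.

**Lemma A.4.** *Let $B\ge1$, and let $Q:[1,\infty)\to[1,\infty)$ be nondecreasing with $Q(u)/u$ nonincreasing. There is a profile $P$ such that, for an absolute constant $C$:*

(i) *for $1\le u\le B$, the support of $P$ is covered by $CQ(u)$ arcs of length $1/u$;*

(ii) *$|\hat P(l)|\le C\sqrt{\log(2B)/Q(|l|)}\;(1+|l|/B)^{-2}$ for $l\ne0$;*

(iii) *$P\le1+4B/Q(B)$.*

*Proof.* Put $L=\lceil\log_2B\rceil$ and $q_i=\min(2^i,2^{\lfloor\log_2Q(2^i)\rfloor})$. Then $q_0=1$ and $q_{i+1}/q_i\in\{1,2\}$. We construct decreasing sets $S_0,\dots,S_L$, where $S_i$ is a union of $q_i$ dyadic arcs of length $2\pi2^{-i}$. Let $P_i=2^iq_i^{-1}\mathbf 1_{S_i}$.

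If $q_{i+1}=2q_i$, keep both halves of each arc, so that $P_{i+1}=P_i$. Otherwise $q_i>Q(2^i)/2$, and we keep one half of each arc. Then $P_{i+1}-P_i$ is $2^i/q_i$ times a signed sum of Haar functions. Thus
$$|\hat P_{i+1}(l)-\hat P_i(l)|\le\frac C{q_i}\min\Big(\frac{|l|}{2^i},\frac{2^i}{|l|}\Big)\Big|\sum_{r=1}^{q_i}\pm e^{-\mathrm il u_r}\Big|,$$
where $u_r$ are the left endpoints and the signs record the chosen halves. The last sum depends only on $l$ modulo $2^i$. By Hoeffding's inequality and a union bound, some choice of signs makes it at most $C\sqrt{(i+1)q_i}$ for all $l$.

Since $Q(2^i)\ge Q(|l|)\min(1,2^i/|l|)$, summing over $i<L$ gives $|\hat P_L(l)|\le C\sqrt{L/Q(|l|)}$. Let $P$ be the convolution of $P_L$ with $B\kappa(B\,\cdot)$, where $\kappa$ is a fixed smooth probability density on $[-1,1]$. This gives (ii). For (i), the support lies within distance $1/B$ of $S_{\lfloor\log_2u\rfloor}$. For (iii), use $P\le2^L/q_L$. ∎

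**Lemma A.5.** *For $0<\epsilon<1$, there is a profile with $|\hat P(l)|\le C\epsilon|l|^{-1/2}$ for $l\ne0$, supported in finitely many arcs of total length at most $C\epsilon$. The constant is absolute.*

*Proof.* Choose a finite range of integers $r$ such that $\Lambda=\sum1/r\in[\epsilon^{-3},\epsilon^{-3}+1]$. Start the range so late that $q_r=\epsilon2^r/(r\Lambda)\ge1$ throughout. Let $P^{(r)}$ come from Lemma A.4 with $B=2^r$ and $Q\equiv q_r$, and put $P=\sum_rP^{(r)}/(r\Lambda)$. The covering arcs have total length at most $C\sum q_r2^{-r}=C\epsilon$. Furthermore,
$$|\hat P(l)|\le\frac C{\sqrt{\epsilon\Lambda}}\sum_r2^{-r/2}(1+|l|2^{-r})^{-2}\le C\epsilon|l|^{-1/2}.\qquad∎$$

Fix a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^j\lambda)=1$ for $\lambda>0$. For $j\ge0$, put
$$f_j(\lambda)=\frac{\lambda^{D-1}\chi(2^j\lambda)}{\Gamma(D)\cos(\pi D/2)}.$$
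Given profiles $P_j$, equal to $1$ unless specified otherwise, our spectral density is
$$f=(2\sin\tfrac\lambda2)^{2K}+\sum_{j\ge0}g_j,\qquad g_j(\lambda)=f_j(\lambda)P_j(2^j\lambda).\tag{A.3}$$
We call $g_j$ the $j$th block. Let $e_k^{(j)}=\int(g_j-f_j)\cos(k\lambda)\,d\lambda$. In all our examples $\sum_j|e_0^{(j)}|<\infty$, so $f$ is integrable and has the properties announced in Section 2.

We have $\int_0^\infty\lambda^{D-1}\cos(k\lambda)\,d\lambda=\Gamma(D)\cos(\pi D/2)k^{-D}$. The omitted blocks $j<0$ sum to a smooth function vanishing near zero. Two integrations by parts therefore give
$$\gamma_k=k^{-D}+O(k^{-2})+\sum_je_k^{(j)}.\tag{A.4}$$

Suppose that the blocks with $2^j\ge M$ are together supported in $J$ intervals of total length $\delta$. The supports of the $f_j$ have bounded overlap, so Lemma A.2 gives
$$I_n\lesssim n\delta+(J+1)\log n+n^{1-4\beta}\Big(1+\sum_{2^j<M}2^{4Kj}\int g_j^2\Big).\tag{A.5}$$
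For an unchanged block, $\int g_j^2\asymp2^{j(1-2D)}$.

**Lemma A.6.** *Let $\Psi$ be positive and nonincreasing on $[1,\infty)$, with $u^2\Psi(u)$ nondecreasing. If $|\hat P_j(l)|\le\Psi(|l|)$ for $l\ne0$, then, with $m=2^j$ and a constant depending only on $D$ and $\chi$,*
$$|e_k^{(j)}|+m|e_{k+1}^{(j)}-e_k^{(j)}|\le Cm^{-D}\Psi(1+k/m),\qquad k\ge0.$$

*Proof.* Let $F(y)=\int f_0(u)e^{\mathrm iyu}du$, a Schwartz function. Since $f_j=m^{1-D}f_0(m\,\cdot)$,
$$e_k^{(j)}=m^{-D}\operatorname{Re}S(k/m),\qquad S(y)=\sum_{l\ne0}\hat P_j(l)F(y+l).$$
For $y\ge0$, we have $1+y\le2|l|(1+|y+l|)$, and hence $\Psi(|l|)\le4(1+|y+l|)^2\Psi(1+y)$. It follows that $|S(y)|+|S'(y)|\le C\Psi(1+y)$. ∎

**Lemma A.7.** *Let $D<1/2$, $m=2^j$ and $\nu\ge m$. There is a profile $P_{j,\nu}$ whose block satisfies, with constants independent of $j$ and $\nu$:*

(i) *$|e_k^{(j)}|+m|e_{k+1}^{(j)}-e_k^{(j)}|\le C(j+1)^{-2}w_m(m+k)$ for $k\ge0$;*

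(ii) *for $m\le n\le\nu$, its support is covered by $C(j+1)^4\log(e\nu)\,nm^{-2D}/E(m,n)$ intervals of length $1/n$;*

(iii) *$\int g_j^2\le CE(m,\nu)$.*

*If every $P_j$ is either $1$ or of this form, then (A.3) defines a member of $\mathcal C_\rho$.*

*Proof.* Let $t$ maximize $sw_m(s)^2$ on $[1,\nu]$. This function is a minimum of two powers and is strictly increasing on $[1,m]$. Hence $t\ge m$, and the function is nondecreasing on $[1,t]$. Apply Lemma A.4 with
$$B=t/m,\qquad Q(u)=\frac{A\,m^{-2D}}{w_m(\min(mu,t))^2},\qquad A=(j+1)^4\log(e\nu).$$

Since $s^2w_m(s)$ increases, Lemma A.4(ii) gives $|\hat P(l)|\le C(j+1)^{-2}m^Dw_m(m|l|)$. Lemma A.6 now yields (i).

For $n\le t$, part (ii) is Lemma A.4(i) with $u=n/m$, because $E(m,n)=nw_m(n)^2$. For $n>t$, take $u=B$, subdivide the intervals, and use $E(m,n)=tw_m(t)^2$.

By Lemma A.4(iii) and (A.2), $P\le5m^{2D-1}E(m,\nu)$. As $P$ has mean one, $\int g_j^2\le Cm^{1-2D}\sup P$, which proves (iii).

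Finally, (i) bounds $k^D|e_k^{(j)}|$ and $k^{D+\rho}|e_{k+1}^{(j)}-e_k^{(j)}|$ by $C(j+1)^{-2}$. For fixed $j$, smoothness gives $e_k^{(j)}=O(k^{-2})$. The last claim follows from (A.4) and dominated convergence. ∎

We record one consequence. Fix $x\in(0,1)$, and suppose that $P_j=P_{j,\nu_j}$ with $n\le\nu_j\le n^{1/x}$ whenever $n^x\le2^j\le n$. Each of these $O(\log n)$ blocks is covered by $O(n^{\theta(x)}\log^5n)$ intervals of length $1/n$. All blocks with $2^j>n$ are supported in $[0,2/n]$. Therefore (A.5) gives
$$I_n\lesssim n^{\theta(x)}\log^7n+n^{1-4\beta}\Big(1+\sum_{2^j<n^x}2^{4Kj}\int g_j^2\Big).\tag{A.6}$$

### A.4. Proof of Theorem 1

(i) Here $D>1/2$, and $\Diamond<4$ forces $K\ge1$. Let $\gamma^*$ be the autocovariance of fractional Gaussian noise with Hurst index $1-D/2$, scaled so that $\gamma_k^*\sim k^{-D}$. It is positive and decreasing, so its information $I_n^*$ satisfies (1.2) by [8].

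Put $m=n^{\Diamond\beta}$ and $r=n/m$, so that $n^{4\beta}=m^{4K+2-2D}$. Write $T-T^*=T_1+T_2$, where $T_1$ contains the lags up to $m$. Since $\gamma_k-\gamma_k^*=o(k^{-D})$ and $1/2<D<1$,
$$\|T_1\|_\infty=o(m^{1-D}),\qquad\|T_2\|_2^2=o(nm^{1-2D}).$$
Fix $\epsilon>0$. Let $\Lambda$ be the diagonal matrix of the eigenvalues of $N$ with index $i>\epsilon r$. Let $O$ contain the corresponding orthonormal eigenvectors, and put $V=O\Lambda^{-1/2}$. Then $\|\Lambda^{-1}\|_\infty\le C_\epsilon m^{2K}$ and $\|\Lambda^{-1}\|_2^2\le C_\epsilon rm^{4K}$. Consequently,
$$n^{-2\beta}\|V^t(T-T^*)V\|_2\le n^{-2\beta}\big(\|T_1\|_\infty\|\Lambda^{-1}\|_2+\|T_2\|_2\|\Lambda^{-1}\|_\infty\big)=o(\sqrt r).$$
As $I_n^*=O(r)$, Lemma A.1(ii) and (iii) give $2\sigma^4|I_n-I_n^*|\le\epsilon r+o(r)$. Since $\epsilon$ is arbitrary, (1.2) follows.

(ii) We may assume $\omega_k\ge1$. Let $P^{(i)}$ be the profile of Lemma A.5 for $\epsilon=4^{-i}$, $i\ge1$. We choose integers $j_1<j_2<\dots$ inductively so that the ranges $|j-j_i|\le i$ are disjoint and positive. On the $i$th range, set $P_j=P^{(i)}$. Write $M=2^{j_i}$. Below, $C_i$ denotes constants that may depend on $i$ and on earlier choices, but not on $j_i$.

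Since $D\le1/2$, Lemma A.6 gives $|e_k^{(j)}|\le C4^{-i}(2^j+k)^{-D}$ on the $i$th range. As $\sum_i(2i+1)4^{-i}<\infty$, dominated convergence in (A.4) shows that $\gamma_k\sim k^{-D}$.

The profile $P^{(i)}$ is smooth, so Lemma A.6 also applies with $\Psi(u)=C_iu^{-2}$. Using $y^{D+1}(1+y)^{-2}\le\min(1,y)$, we obtain
$$k^{D+1}\sum_{|j-j_i|\le i}|e_{k+1}^{(j)}-e_k^{(j)}|\le C_i\min(1,k/M).$$
Because $\omega_k\to\infty$, we can take $j_i$ so large that the right side is at most $2^{-i-1}\omega_k$ for all $k$. Then $k^{D+1}|\gamma_{k+1}-\gamma_k|\le C+\omega_k/2$, which gives the increment bound for large $k$.

Now let $n=\lceil M^{1/(\Diamond\beta)}\rceil$ and $\kappa=4K+1-2D=4/\Diamond-1>0$. Then $n^{1-\Diamond\beta}\asymp n/M$ and $n^{1-4\beta}M^\kappa\le n/M$.

The blocks of the $i$th range are supported in at most $C_i$ intervals of total length $O(2^{-i}/M)$. The blocks with $j>j_i+i$ are supported in $[0,2^{-i}/M]$. The blocks with $j<j_i-i$ contribute at most $C_i+C(2^{-i}M)^\kappa$ to the sum in (A.5). Hence
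$$\frac{I_n}{n^{1-\Diamond\beta}}\lesssim2^{-i}+2^{-i\kappa}+C_i\Big(\frac{M\log n}n+M^{-\kappa}\Big).$$
Since $\Diamond\beta<1$, we can also take $j_i$ so large that the last term is at most $2^{-i}$. The ratio then tends to zero along the chosen sample sizes. ∎

### A.5. Proof of Theorem 2

(i) Combine Lemma A.3 with Lemma A.1(iv), applied to all eigenvalues of $sR_p$. This gives
$$\frac1{I_n}\lesssim\frac1{ps^2}+\frac{\|R_p\|_2^2}{p^2}\lesssim n^{4\beta-1}m^{2D-4K-1}+\frac{m^{2D}E(m,n)\log n}n.$$
Take $m=\lceil n^{x_1}\rceil$. By (2.2) and (A.2), the two terms are $O(n^{-a})$ and $O(n^{-a}\log n)$.

(ii) Write $x=x_1$ and choose integers $n_i\ge2$ with $n_i^x>n_{i-1}$. Set $P_j=P_{j,n_i}$ if $n_i^x\le2^j\le n_i$ for some $i$, and leave the other blocks unchanged. By Lemma A.7, $\gamma\in\mathcal C_\rho$.

Apply (A.6) at $n=n_i$. The unchanged blocks contribute $O(n^{x(4K+1-2D)})$ to the sum. The changed blocks with $2^j<n^x$ come from earlier stages. By Lemma A.7(iii) and (A.2), each contributes $O(n_{i-1}^{4K+1-2D})$, and there are $O(\log n)$ of them. By (2.2), the last term of (A.6) is thus $O(n^a\log n)$. ∎

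### A.6. Proof of Theorem 3

(i) Since $\operatorname{Var}(X_1+\dots+X_m)\lesssim m^{2-D}$, we have $\mu([0,1/m])\lesssim m^{-D}$. A dyadic decomposition and $2K>D$ give
$$\int_{\lambda>1/m}\lambda^{-2K}d\mu\lesssim m^{2K-D}.$$
Apply Lemma A.2, with $\mu_1$ the restriction of $\mu$ to $[0,1/m]$ and $m=\lceil n^{\Diamond\beta}\rceil$. This yields
$$I_n\lesssim n/m+\log n+n^{1-2\beta}m^{2K-D}\lesssim n^{1-\Diamond\beta}.$$

(ii) Write $x=x_2$. Fix a large integer $m$ and let $R_p$ be as in Lemma A.3. Define
$$h(p,s)=\frac1p\operatorname{tr}\big[R_p(\mathrm{id}+sR_p)^{-1}\big].$$
This is the fraction of the variance of the pre-averaged signal that lies below the noise level, in a smoothed sense. We show that it has to grow with $n$, and that its growth is bounded by the Fisher information.

The matrix $\operatorname{diag}(R_p,R_p)$ is the average of $R_{2p}$ and its conjugate by $\operatorname{diag}(\mathrm{id},-\mathrm{id})$. Since $u/(1+su)$ is concave, so is the associated trace function. Therefore $h(2p,s)\le h(p,s)$. Next, for $s'=4^{-\beta}s$,
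$$\frac u{1+s'u}-\frac u{1+su}\le\frac{4^\beta}s\Big(\frac{su}{1+su}\Big)^2.$$
Together, these facts give
$$h(2p,4^{-\beta}s)-h(p,s)\le4^\beta\,\frac{\Phi(sR_p)}{ps}.\tag{A.7}$$

Put $p_i=2^i$, $n_i=2^im$ and $s_i=n_i^{-2\beta}m^{2K+1-D}$. Let $L$ be the largest index with $n_L\le\nu:=m^{1/x}$. At the first index,
$$h(1,s_0)\le1/s_0=m^{-2(K-\alpha-\beta)}.$$
At the last index, Lemma A.3, (A.2) and (2.1) give
$$s_L\|R_{p_L}\|_2^2/p_L\lesssim\nu^{-2\beta+(2K+D)x+\eta(x)}\log\nu=\log\nu.$$
The eigenvalues of $R_p/p$ sum to one. Jensen's inequality with these weights shows that $h(p,s)\ge(1+s\|R_p\|_2^2/p)^{-1}$. Hence $h(p_L,s_L)\gtrsim1/\log m$.

By (2.2), $p_is_i=n_i^b(m/n_i^x)^{2K-D}$. Summing (A.7) and using Lemma A.3, we obtain
$$\frac1{\log m}\lesssim\sum_{i<L}\frac{I_{n_i}}{n_i^b}\Big(\frac{n_i^x}m\Big)^{2K-D}\lesssim\max_{i<L}\frac{I_{n_i}}{n_i^b}.$$
The last step sums a geometric series and uses $2K>D$. So for every large $m$, some $n\in[m,m^{1/x}]$ satisfies $I_n\gtrsim n^b/\log n$.

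(iii) With $x=x_2$, set $P_j=P_{j,\nu_j}$ and $\nu_j=2^{j/x}$ for all $j$. Then $\gamma\in\mathcal C_\rho$, and (A.6) applies for every $n$. If $2^j<n^x$, then $\nu_j<n$, so $\int g_j^2\lesssim E(n^x,n)=n^{\eta(x)}$. The last term of (A.6) is therefore of order at most $n^{1-4\beta+4Kx+\eta(x)}$. By (2.1), this equals $n^b$. ∎

### A.7. Proof of Theorem 4

Here $N=\mathrm{id}$. With $x=x_2$,
$$b=1-2\beta-Dx=1-4\beta+\eta(x).\tag{A.8}$$

(i) Let $m=\lceil n^x\rceil$. Define $\gamma'$ as the convolution of $\gamma$ with the probability weights $(m-|l|)_+/m^2$, and put $\gamma''=\gamma-\gamma'$. The Fourier transform of the weights takes values in $[0,1]$, so both sequences are autocovariances.

We have $|\gamma_k'|\le\gamma_0'\lesssim m^{-D}$. This gives $|\gamma_k''|\lesssim w_m(k)$ for $1\le k\le2m$. For $k>2m$, the same bound follows from $\gamma\in\mathcal C_\rho$. By Lemma A.1(i) and (ii),
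$$I_n\lesssim n^{1-2\beta}\gamma_0'+n^{1-4\beta}\sum_{|k|<n}(\gamma_k'')^2\lesssim n^{1-2\beta}m^{-D}+n^{1-4\beta}E(m,n)\log n.$$
By (A.8), this is $O(n^b\log n)$.

(ii) Again set $P_j=P_{j,\nu_j}$ with $\nu_j=2^{j/x}$ for all $j$. Given a large $n$, let $m=2^j$ be the smallest power of two with $m\ge n^x$. Then $m\le n\le\nu_j\lesssim n$.

Put $A=n^{-2\beta}T(g_j)$, so that $2I_n\ge\Phi(A)$. Lemma A.7(i) with $k=0$ shows that $\int g_j\asymp m^{-D}$ for large $j$. Together with Lemma A.7(iii) and (A.8), this gives
$$\operatorname{tr}A\asymp n^b,\qquad\|A\|_2^2\lesssim n^b.$$
By Lemma A.7(ii), $g_j$ is supported in $O(n^b\log^5n)$ intervals of length $1/n$. Lemma A.2 and the min–max principle show that all but $d\lesssim n^b\log^6n$ eigenvalues of $A$ are $O(1/n)$. The $d$ largest eigenvalues therefore have a sum of order $n^b$. Lemma A.1(iv) gives
$$I_n\gtrsim\frac{n^{2b}}{d+n^b}\gtrsim\frac{n^b}{\log^6n}.\qquad∎$$
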